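# The price of stationarity in constrained stopping of Markov chains: sharp moment and tail bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the sufficiency of stationary policies in constrained stopping of a Markov chain extends from expected costs to higher moments. The state space is Borel and the costs are nonnegative. The stationary policy induced by the occupation measures of a stopping time is known not to increase the expected cost. We construct finite chains on which it multiplies the $L^2$-norm of the cost by a factor arbitrarily close to $1+\sqrt2$, and others on which it multiplies the $L^p$-norm by $(e^\gamma-o(1))p$ as $p\to\infty$, where $\gamma$ is Euler's constant. We prove that no chain does worse. If the original cost is at most $T$, the exponential moment of order $\theta/T$ of the new cost has a universal bound exactly when $\theta\le1/e$. The examples can be realized as constrained problems, with one constraint per state, that have only one optimal stationary policy.

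*Keywords:* Optimal stopping; constrained control; occupation measure; stationary policy; moment inequality; best constant

2020 Mathematics Subject Classification: Primary 60G40; Secondary 60J10, 60E15, 90C40

## 1. Introduction

Our aim is to measure what is lost when a stopping time is replaced by the stationary policy which the convex analytic approach associates with it. Dufour and Piunovskiy [6] developed this approach for a Markov chain on a Borel space with finitely many nonnegative criteria. Their key step, [6, Corollary 3.2], builds from a pair of occupation measures a stationary policy which is at least as good for every criterion. That result compares expectations. We ask whether it can be improved to cover higher moments and tails, and with which constants.

Stationary policies induced by occupation measures are a standard tool for Markov decision processes [1], [7]. For finite chains, the policy considered here is the local rule of Lovász and Winkler [10]. If the stopping probability may also depend on time, the whole law of the stopping time can be preserved. This goes back to Derman and Strauch [5], and Sokolov [12] recently gave a continuous-time version with an entropy identity. These results do not bound higher moments under a stationary policy.

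Moment comparisons are known in other settings. For Brownian motion started at the origin, the Burkholder–Gundy inequalities [3] show that integrable stopping times with the same stopped law have comparable moments. Rost [11] studied the stopping times of minimal variance with a given stopped law. For queues, Kingman [9] proved that service in order of arrival minimizes the variance of the waiting time. Service in random order is an induced stationary policy (see Remark 3.2), and its tails were found for particular queues in [2] and [8]. We know of no earlier bound on the higher moments of the induced policy that holds for all chains.

Let $C$ be the total cost of a stopping time and $Z$ that of the induced policy. Let $K_p$ be the best constant in
$$\|Z\|_p\le K_p\|C\|_p$$
over all chains, nonnegative costs and stopping times. The result of [6] is that $K_1=1$. We prove that $K_p$ is finite exactly when $p\ge1$, and that
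$$K_2=1+\sqrt2,\qquad \lim_{p\to\infty}\frac{K_p}{p}=e^\gamma .$$
We also show that $1/e$ is the largest $\theta$ for which $C\le T$ implies a universal bound on $\mathrm E\exp(\theta Z/T)$.

The lower bounds all come from one family of finite chains. The upper bounds need no transience or absorption, and the stopping time may be infinite. They are particular to stopping: with two continuation actions there is no finite constant for any $p>1$ (Remark 3.1). We do not determine the exact value of $K_p$ for finite $p>1$ other than $2$.

Section 2 introduces the model and the induced policies. Section 3 states the upper bounds, and Section 4 presents the example which shows that they are sharp. Section 5 applies both to the constrained problem. The proofs of the upper bounds are collected in Appendix A.

We write $\eta(f)=\int f\,\mathrm d\eta$ for a measure $\eta$, and $Sf(x)=\int f(y)S(\mathrm dy\mid x)$ and $\eta S=\int S(\cdot\mid x)\eta(\mathrm dx)$ for a kernel $S$. Also $a_+=\max(a,0)$ and $\|X\|_p=(\mathrm E X^p)^{1/p}$. Euler's constant is $\gamma=-\int_0^\infty e^{-u}\log u\,\mathrm du$.

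## 2. Problem formulation

### 2.1. Optimal stopping

Fix a Borel space $E$, a stochastic kernel $S$ on $E$ and an initial law $\nu$. As in [6], a *control* $\lambda$ consists of a filtered probability space with probability $\mathrm Q$, a Markov chain $\{x_t\}$ with respect to this filtration, with kernel $S$ and initial law $\nu$, and a stopping time $\tau\le\infty$. For measurable $r,R\colon E\to\mathbb R_+$, put
$$A_t=\sum_{s<t}r(x_s),\qquad A=A_\tau,\qquad C=A+\mathbf 1_{\{\tau<\infty\}}R(x_\tau).$$
The occupation measures of $\lambda$ are
$$\mu_o(\Gamma)=\mathrm E_{\mathrm Q}\sum_{t<\tau}\mathbf 1_\Gamma(x_t),\qquad \mu_\tau(\Gamma)=\mathrm Q[\tau<\infty,\ x_\tau\in\Gamma].$$
They satisfy
$$\mu_o+\mu_\tau=\nu+\mu_oS. \tag{2.1}$$

Given cost pairs $(r_n,R_n)$, $0\le n\le N$, with total costs $C_n$, and numbers $j_n\in\mathbb R_+$, the *constrained problem* is to minimize $\mathrm E_{\mathrm Q}C_0$ subject to $\mathrm E_{\mathrm Q}C_n\le j_n$ for $1\le n\le N$.

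### 2.2. Induced stationary policies

A *stationary policy* is a measurable function $q\colon E\to[0,1]$. At each visit to $x$ it stops with probability $q(x)$. We denote its stopping time by $\sigma$ and its total cost by $Z$. Its laws are $\mathrm P_x$ and $\mathrm P_\nu$, according to the initial condition. Norms of $Z$ are taken under $\mathrm P_\nu$.

**Definition 2.1.** The policy $q$ is *induced* by $\lambda$, for the costs $(r,R)$, if there is a Borel set $D$ such that

(i) $\int_\Gamma q\,\mathrm d\mu_o=\int_\Gamma(1-q)\,\mathrm d\mu_\tau$ for every Borel set $\Gamma\subset D$;

(ii) $\mathrm P_x[Z=0]=1$ for every $x\notin D$.

For $p>0$, $K_p$ is the least constant, possibly infinite, such that $\|Z\|_p\le K_p\|C\|_p$ for all models, costs, controls and induced policies.

**Remark 2.1.** (a) If $\mu_o$ is $\sigma$-finite, then $q=\mathrm d\mu_\tau/\mathrm d(\mu_o+\mu_\tau)$ is induced for all costs at once, with $D=E$.

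(b) The definition includes the policy of [6, Definition 3.2]. Let $\bar r\ge r$ and $\bar R\ge R$ satisfy $\mu_o(\bar r)+\mu_\tau(\bar R)<\infty$. By [6, Proposition 3.1 and Lemma A.1], $E$ has a Borel partition $D,E_0,\hat E$ such that $\mu_o$ is $\sigma$-finite on $D$, $\bar R=0$ on $E_0$, and $\bar r=0$ and $S(D\mid\cdot)=0$ on $\hat E$. The policy of [6] equals $\mathrm d\mu_\tau/\mathrm d(\mu_o+\mu_\tau)$ on $D$, $1$ on $E_0$ and $0$ on $\hat E$. Thus (i) holds. Started outside $D$, the process stays in $\hat E$ until it is stopped in $E_0$, if ever. This gives (ii).

(c) An induced policy remains induced for any costs $(r',R')$ with $\{r'>0\}\subset\{r>0\}$ and $\{R'>0\}\subset\{R>0\}$.

## 3. Upper bounds for the induced policy

For $p>1$ and $1\le j<p$, define
$$\kappa_p(j)=\frac1{1-(j/p)^{1/p}},\qquad B_p=\Bigg(p\,\kappa_p(1)^{p-\lfloor p\rfloor}\prod_{i=1}^{\lfloor p\rfloor-1}\kappa_p(p-i)\Bigg)^{1/p}.$$

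**Theorem 3.1.** *Let $q$ be induced by $\lambda$ for the nonnegative costs $(r,R)$. The following hold.*

(a) $\|Z\|_1\le\|C\|_1$.

(b) $\|Z\|_2\le(1+\sqrt2)\|C\|_2$.

(c) $\|Z\|_p\le(1+B_p)\|C\|_p$ *for every $p>1$, and* $\limsup_{p\to\infty}B_p/p\le e^\gamma$.

(d) *There is an absolute constant $c_*$ such that, if $T>0$ and $C\le T$ almost surely, then* $\mathrm E_\nu\exp(Z/(eT))\le c_*$.

*Proof.* See Appendix A.

Part (a) is the comparison of [6, Corollary 3.2]. We include it because the other parts use it.

**Remark 3.1.** (a) For $p<1$ we have $K_p=\infty$. Take a single state, $r=1$ and $R=0$. Let $\tau=M$ with probability $1/M$, and $\tau=0$ otherwise. Then $q=\frac12$ is induced and $\mathrm E_\nu Z^p\ge\frac12$, whereas $\mathrm E_{\mathrm Q}C^p=M^{p-1}\to0$.

(b) Parts (b)–(d) have no analogue with two continuation actions. On $\{0,\dots,2T\}$, allow a step to the left or to the right. Start at either end with probability $\frac12$, walk straight to the other end and stop, so that $\tau=2T$. The stationary policy with the same state-action occupation measure performs a simple random walk in the interior and stops with probability $\frac12$ at each end. It reaches the midpoint with probability at least $1/(2T)$, and then needs $T^2$ steps on average to reach an end. Hence $\mathrm E\sigma^p\ge T^{2p-1}/2$, which is not $O(T^p)$ for $p>1$.

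**Remark 3.2.** Fix the arrival epochs and the service starting epochs of finitely many customers in a queue. Let the chain run through these epochs in chronological order, starting from a uniformly chosen arrival. Let $r$ be the time to the next epoch, and let $R=0$. Service in order of arrival is a control, and $C$ is the waiting time. At a service epoch with $m$ customers waiting, the induced policy stops with probability $1/m$, which is service in random order. Hence, for arbitrary epochs, random order multiplies the mean square waiting time by at most $3+2\sqrt2$. We do not claim that this constant is sharp for queues.

## 4. Example

In this section we construct the chains that give the lower bounds. The idea is that trajectories which have not yet paid anything pass through the states where trajectories which have already paid are stopped. A stationary policy cannot distinguish the two kinds, so it lets some trajectories pay many times.

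A *ladder model* is specified by integers $I,M,d\ge1$, a number $\rho\in(0,1)$, positive weights $w_1,\dots,w_I$ with sum $1$, and positive tolls $\ell(i,y)$. For $1\le i\le I$ and $0\le y\le M$ there are a ladder state $(i,y)$ and a toll state $[i,y]$. There is also an absorbing state $o$. The transitions are
$$S((i,y+1)\mid(i,y))=\rho,\qquad S([i,y]\mid(i,y))=1-\rho,\qquad S((i+1,y-d)\mid[i,y])=1,$$
where any state with an index out of range means $o$. The chain starts at $(i,0)$ with probability $w_i$. The running cost is $\ell(i,y)$ at $[i,y]$ and $0$ elsewhere, and $R=0$.

The control stops one step after the first visit to a toll state, or on reaching $o$ if that happens first. It therefore pays at most one toll. Its occupation measures are given in Table 1, where $w_0=0$.

**Table 1.**

| $x$ | $(i,y)$ | $[i,y]$ | $o$ |
|---|---|---|---|
| $\mu_o(x)$ | $w_i\rho^y$ | $w_i\rho^y(1-\rho)$ | $0$ |
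| $\mu_\tau(x)$ | $w_{i-1}\rho^{y+d}(1-\rho)\mathbf 1_{\{y+d\le M\}}$ | $0$ | positive |

The induced policy $q=\mu_\tau/(\mu_o+\mu_\tau)$ equals $0$ at toll states and $1$ at $o$. At ladder states,
$$1-q(i,y)\ge\frac1{1+k_i},\qquad\text{where } k_i=\frac{w_{i-1}}{w_i}\rho^d(1-\rho). \tag{4.1}$$
The chain has no cycle outside $o$, so the kernel $(1-q)S$ is nilpotent. Hence the equation $\eta=\nu+((1-q)\eta)S$ has only one solution. Both $\mu_o+\mu_\tau$ and the total occupation measure of $q$ solve it. Consequently $q$ has the same occupation measures as the control.

**Proposition 4.1.** *The supremum of $\|Z\|_2/\|C\|_2$ over ladder models is at least $1+\sqrt2$.*

*Proof.* Take $w_i=1/I$, $\rho=2^{-1/d}$ and $\ell(i,y)=\rho^{-y/2}$. Then $\mu_o([i,y])\ell(i,y)^2$ has the same value at all toll states, and $\mathrm E_{\mathrm Q}C^2$ is the sum of these values. Let $\beta(i,y)\ell(i,y)$ be the expected cost paid under $q$ after leaving $[i,y]$. Expanding the square of $Z$ gives
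$$\frac{\mathrm E_\nu Z^2}{\mathrm E_{\mathrm Q}C^2}=\frac1{I(M+1)}\sum_{i,y}\big(1+2\beta(i,y)\big). \tag{4.2}$$

Put $s=(1+(1-\rho)/2)^{-1}$. Suppose that $i<I$, $y\ge d$, $j\ge0$ and $y-d+j\le M$. By (4.1), the toll following $[i,y]$ is paid at $[i+1,y-d+j]$ with probability at least $s^{j+1}\rho^j(1-\rho)$. This toll equals $2^{-1/2}\rho^{-j/2}\ell(i,y)$. For $J\ge1$, set
$$\alpha_J=2^{-1/2}(1-\rho)\sum_{j=0}^Js^{j+1}\rho^{j/2}.$$
Counting only the next $J$ tolls, and only climbs with $j\le J$, we obtain
$$\beta(i,y)\ge\alpha_J+\dots+\alpha_J^J\qquad\text{if } i\le I-J\text{ and }Jd\le y\le M-J^2 .$$
The proportion of such pairs $(i,y)$ tends to $1$ as $I,M\to\infty$. Moreover, as $J\to\infty$,
$$\alpha_J\uparrow\alpha=2^{-1/2}\Big(\frac12+\frac1{1+\sqrt\rho}\Big)^{-1}<1 .$$
The supremum of (4.2) is therefore at least $(1+\alpha)/(1-\alpha)$. As $d\to\infty$ we have $\alpha\to2^{-1/2}$, and this bound tends to $(1+\sqrt2)^2$. ∎

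High moments are governed by the trajectories that pay all $I$ tolls.

**Lemma 4.1.** *Fix $d$. Let $\rho=d/(d+1)$, $y_0=d+\lceil I^{2/3}\rceil$, $M=2y_0$ and $\ell(i,y)=\ell_i$. There are numbers $\varepsilon_I\to0$, independent of the weights and tolls, such that, for all large $I$,*
$$\mathrm P_\nu[Z=\ell_1+\dots+\ell_I]\ge w_1\exp\Bigg(-(1+\varepsilon_I)\rho^d\sum_{i=2}^I\frac{w_{i-1}}{w_i}-I\varepsilon_I\Bigg).$$

*Proof.* Since $q=0$ on the first ladder, the state $[1,y_0]$ is reached with probability $w_1\rho^{y_0}(1-\rho)$.

Let $\xi_2,\dots,\xi_I$ be independent, with $\mathrm P[\xi_i=j]=\rho^j(1-\rho)$ for $j\ge0$. They have mean $d$ and variance $d(d+1)$. Put $Y_i=y_0+\sum_{l=2}^i(\xi_l-d)$, and let $F$ be the event that $|Y_i-y_0|\le y_0-d$ for all $i\le I$. Kolmogorov's inequality gives
$$\mathrm P[F]\ge1-d(d+1)I^{-1/3}.$$

On $F$ we have $d\le Y_i\le M$. Thus $[1,Y_1],\dots,[I,Y_I]$ are the successive toll states of a path of the chain, which visits $\xi_i+1$ states of ladder $i$ for each $i\ge2$. By (4.1), the policy continues along the whole of this path with probability at least $e^{-H}$, where
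$$H=\sum_{i=2}^Ik_i(\xi_i+1),\qquad \mathrm EH=\rho^d\sum_{i=2}^I\frac{w_{i-1}}{w_i}.$$
By Jensen's inequality conditionally on $F$, the required probability is at least
$$w_1\rho^{y_0}(1-\rho)\,\mathrm E[\mathbf 1_Fe^{-H}]\ge w_1\rho^{y_0}(1-\rho)\,\mathrm P[F]\exp(-\mathrm EH/\mathrm P[F]).$$
The claim follows because $y_0=o(I)$ and $\mathrm P[F]\to1$. ∎

**Proposition 4.2.** (a) *The supremum $K_p'$ of $\|Z\|_p/\|C\|_p$ over ladder models satisfies $\liminf_{p\to\infty}K_p'/p\ge e^\gamma$.*

(b) *If $\theta>1/e$, then $\mathrm E_\nu e^{\theta Z}$ is unbounded over the ladder models with $C\le1$.*

*Proof.* We use the models of Lemma 4.1. Note that $\rho^d\to1/e$ as $d\to\infty$.

(a) Let $f$ be positive and continuously differentiable on $[0,t_0]$. Take $I=\lfloor t_0p\rfloor$, $\ell_i=f(i/p)$ and $w_i=c\,\ell_i^{-p}$, where $c$ normalizes the weights. Then $\mathrm E_{\mathrm Q}C^p\le\sum_iw_i\ell_i^p=cI$, and Lemma 4.1 yields
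$$\frac{\mathrm E_\nu Z^p}{\mathrm E_{\mathrm Q}C^p}\ge\frac1I\Bigg(\sum_{i=1}^I\frac{\ell_i}{\ell_1}\Bigg)^p\exp\Bigg(-(1+\varepsilon_I)\rho^d\sum_{i=2}^I\Big(\frac{\ell_i}{\ell_{i-1}}\Big)^p-I\varepsilon_I\Bigg).$$
By the mean value theorem, $(\ell_i/\ell_{i-1})^p$ is a value of $\exp(f'/f)$ on $[(i-1)/p,i/p]$. After division by $p$, both sums are Riemann sums. Hence
$$\liminf_{p\to\infty}\frac{K_p'}p\ge\frac{1}{f(0)}\int_0^{t_0}f\,\mathrm dt\ \exp\Big(-\rho^d\int_0^{t_0}e^{f'/f}\,\mathrm dt\Big).$$

Choose $f(t)=ue^{-u}$ with $u=\delta e^t$ and $\delta>0$. Then $f'/f=1-u$ and $\int_0^\infty f\,\mathrm dt/f(0)=1/\delta$. Letting $d,t_0\to\infty$, we get the lower bound
$$\exp\Big(-\log\delta-\int_\delta^\infty\frac{e^{-u}}u\,\mathrm du\Big).$$
Integration by parts shows that this tends to $e^\gamma$ as $\delta\to0$.

(b) Choose $d$ with $\rho^d<\theta$, and take $w_i=1/I$ and $\ell_i=1$. Then $C\le1$, and
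$$\mathrm E_\nu e^{\theta Z}\ge I^{-1}\exp\big(I(\theta-(1+\varepsilon_I)\rho^d-\varepsilon_I)\big)\to\infty. \qquad∎$$

Theorem 3.1 and Propositions 4.1 and 4.2 give the following.

**Corollary 4.1.** *We have $K_2=1+\sqrt2$ and $\lim_{p\to\infty}K_p/p=e^\gamma$. The number $1/e$ in Theorem 3.1(d) cannot be increased.*

## 5. The constrained stopping problem

We now return to the constrained problem. We first strengthen the conclusion of [6]. We then show that the losses found in Section 4 cannot be avoided by selecting a different optimal stationary policy.

**Condition 5.1.** *Some control satisfies the constraints and has $\mathrm E_{\mathrm Q}C_0<\infty$.*

Under this condition an optimal control exists [6, Theorem 5.1].

**Theorem 5.1.** *Assume Condition 5.1, and let $\lambda$ be any optimal control. There is an optimal stationary policy whose total costs $Z_n$ satisfy all the bounds of Theorem 3.1 relative to $C_n$, simultaneously for $n=0,\dots,N$.*

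*Proof.* Apply Remark 2.1(b) with $\bar r=\sum_nr_n$ and $\bar R=\sum_nR_n$. The resulting policy is induced by $\lambda$ for every pair $(r_n,R_n)$. By Theorem 3.1(a), it is feasible and optimal. ∎

**Theorem 5.2.** *Consider the constrained problems with a finite state space, any finite number of constraints, and objective $\mathrm E_{\mathrm Q}\tau$, which have exactly one optimal stationary policy. Let $\sigma$ be the stopping time of that policy, and let $\tau$ be a bounded optimal stopping time with $\mathrm E_{\mathrm Q}\tau>0$. Taking suprema over all such problems and all such $\tau$, we have:*

(a) $\sup\|\sigma\|_2/\|\tau\|_2=1+\sqrt2$;

(b) $\sup\|\sigma\|_p/\|\tau\|_p=(e^\gamma+o(1))p$ *as* $p\to\infty$;

(c) $\sup\mathrm E_\nu\exp(\theta\sigma/\|\tau\|_\infty)<\infty$ *if and only if* $\theta\le1/e$.

*Proof.* The upper bounds follow from Theorem 5.1 with $r_0=1$ and $R_0=0$.

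For the lower bounds, take a ladder model with $B$ states and total costs $C$ and $Z$. Replace each toll state $[i,y]$ by a deterministic path of $\lceil L\ell(i,y)\rceil$ states. Let $\tau$ be the time at which the chain leaves the first such path, or reaches $o$ if that happens first. Table 1 remains valid, with each state of a path in place of its toll state. The induced policy $q$ is therefore unchanged at ladder states and vanishes on the paths. Under the natural couplings,
$$LC\le\tau\le LC+B,\qquad LZ\le\sigma\le LZ+B. \tag{5.1}$$

Let $(\mu_o,\mu_\tau)$ be the occupation measures of $\tau$. Consider the problem of minimizing $\mathrm E\tau'$ subject to
$$\mathrm Q[\tau'<\infty,\ x_{\tau'}=x]\le\mu_\tau(x)\qquad\text{for every state }x .$$
Let a feasible $\tau'$ have finite mean and occupation measures $(\mu_o',\mu_\tau')$. Both $\mu'_\tau$ and $\mu_\tau$ have mass one, so they are equal. Since $o$ is absorbing and there is no other cycle, (2.1) then gives $\mu_o'=\mu_o$ outside $o$. Thus $\mathrm E\tau'=\mathrm E\tau+\mu_o'(o)$.

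It follows that a control is optimal exactly when its occupation measures are $(\mu_o,\mu_\tau)$. In particular, $\tau$ and $q$ are optimal. Any optimal stationary policy $q'$ satisfies $\mu_\tau=q'(\mu_o+\mu_\tau)$. Since $\mu_o+\mu_\tau$ charges every state, $q'=q$.

Now let $L\to\infty$ in (5.1) and apply Propositions 4.1 and 4.2. ∎

**Remark 5.1.** The optimal stopping time $\tau$ in this proof is nonrandomized and uses one bit of memory. The number of constraints grows with the model, and the theorem does not give the best constants for a fixed number of constraints.

## Appendix A

The proof of Theorem 3.1 uses Burkholder's method of special functions [4]. The feature specific to stopping is a cancellation: a gain proportional to $q/(1-q)$ at every continuation has the same expectation as a single term at the stopping time.

### A.1. Truncation and a comparison lemma

Fix an integer $h\ge1$. Replace $r$ and $R$ by $r\wedge h$ and $R\wedge h$, and define
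$$W=\sum_{t<\sigma\wedge h}r(x_t)+\mathbf 1_{\{\sigma<h\}}R(x_\sigma)\le h^2 .$$
The policy remains induced, $C$ does not increase, and $W$ increases to the original $Z$ as $h\to\infty$. It therefore suffices to prove the bounds for $W$ and the truncated costs.

Lengthening the horizon by one step can only increase $W$. Hence, for nondecreasing $\varphi$,
$$\mathrm E_x\varphi(W)\le q(x)\varphi(R(x))+(1-q(x))\int\mathrm E_y\varphi(r(x)+W)\,S(\mathrm dy\mid x). \tag{A.1}$$

Add a point $\partial\notin D$, with $R(\partial)=0$ and $W=0$ under $\mathrm P_\partial$. Set $x_\tau=\partial$ on $\{\tau=\infty\}$. Let
$$b(x)=\mathrm E_xW,\qquad D'=D\cap\{q<1\},$$
and let $k=q/(1-q)$ on $D'$ and $k=0$ elsewhere. Under $\mathrm P_x$ we have $W=R(x)$ if $x\in D\setminus D'$, and $W=0$ if $x\notin D$.

**Lemma A.1.** *Suppose that $A<\infty$ almost surely. Let $U\colon\mathbb R_+\times(E\cup\{\partial\})\to\mathbb R_+$ be measurable, and let $g$ be bounded, measurable and zero outside $D'$. Assume the following.*

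(a) *$U(\cdot,\partial)$ is continuous and nondecreasing, and $0\le U(a,x)-U(a,\partial)\le\Lambda(a)b(x)$ for a finite nondecreasing function $\Lambda$.*

(b) *Some integrable random variable bounds $U(a,x)$ for all $a\le A$ and all $x$.*

(c) *For $a\ge0$ and $x\in D'$,*
$$\int U(a+r(x),y)\,S(\mathrm dy\mid x)\ge U(a,x)+k(x)g(x).$$

*Then*
$$\int U(0,x)\,\nu(\mathrm dx)\le\mathrm E_{\mathrm Q}[U(A,x_\tau)-g(x_\tau)].$$

*Proof.* Definition 2.1(i) gives $\mu_o(D\setminus D')=0$, and $k\mu_o=\mu_\tau$ on $D'$. For $x\in E\setminus D$ we have $U(a,x)=U(a,\partial)$, so the inequality in (c) holds there too, by (a). It thus holds almost surely at $(A_s,x_s)$ for all $s<\tau$. By the Markov property,
$$\mathrm E_{\mathrm Q}U(A_{\tau\wedge t},x_{\tau\wedge t})\ge\int U(0,x)\,\nu(\mathrm dx)+\mathrm E_{\mathrm Q}\sum_{s<\tau\wedge t}(kg)(x_s).$$
Since $\mu_o(k)\le1$, the last term tends to $\mu_o(kg)=\mathrm E_{\mathrm Q}g(x_\tau)$.

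It remains to pass to the limit on the left. Let $f=r+qR$, so that $b\le\sum_{s<h}S^sf$. By Definition 2.1, $qR=0$ outside $D$ and $\mu_o(qR)\le h$. Hence $\sum_{s<\tau}f(x_s)<\infty$ almost surely, and $f(x_s)\to0$ on $\{\tau=\infty\}$. By bounded convergence,
$$\mathrm E_{\mathrm Q}[\mathbf 1_{\{\tau>t\}}b(x_t)]\le\mathrm E_{\mathrm Q}\Bigg[\mathbf 1_{\{\tau>t\}}\sum_{s=t}^{t+h-1}f(x_s)\Bigg]\to0 .$$
Together with (a), this shows that $U(A_{\tau\wedge t},x_{\tau\wedge t})\to U(A,x_\tau)$ in probability. By (b), the expectations converge. ∎

### A.2. Proof of Theorem 3.1(a) and (b)

In each part we may assume that the right-hand side is finite. Put $c=r+Sb$. By (A.1),
$$c\ge b+k(b-R)\qquad\text{on }D'. \tag{A.2}$$
Lemma A.1 therefore applies to $U(a,x)=a+b(x)$ and $g=(b-R)\mathbf 1_{D'}$. Since $U(a,x)-g(x)\le a+R(x)$ everywhere, part (a) follows.

For part (b), let $K=1+\sqrt2$. For $a,z\ge0$, define
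$$G(a,z)=K^2a^2+\sqrt2\,z^2-\frac1{\sqrt2}(z-Ka)_+^2 .$$
This function is continuously differentiable, with
$$G_a=2K^2a+\sqrt2K(z-Ka)_+,\qquad G_z=2\sqrt2\,z-\sqrt2(z-Ka)_+ .$$
Thus $G$ is convex and nondecreasing in $z$, and
$$\sqrt2\,z\le G_z\le2\sqrt2\,z. \tag{A.3}$$
Since $\sqrt2(K+1)=2K$, we also have $G_a-G_z-2z=2K(Ka-z)_+\ge0$. Integrating along the segment from $(a,z+r)$ to $(a+r,z)$ gives
$$G(a+r,z)\ge G(a,z+r)+2rz+r^2. \tag{A.4}$$

Let $m(x)=\mathrm E_xW^2$ and $U(a,x)=m(x)+G(a,b(x))$. Then $U(a,\partial)=K^2a^2$, and
$$0\le U(a,x)-K^2a^2\le m(x)+\sqrt2\,b(x)^2\le Kh^2b(x).$$
So conditions (a) and (b) of Lemma A.1 hold.

By (A.1), $Sm+2rSb+r^2\ge m+k(m-R^2)$ on $D'$. We apply Jensen's inequality, then (A.4), then convexity in $z$ together with (A.2). On $D'$ this gives
$$\begin{aligned}
\int U(a+r,y)\,S(\mathrm dy\mid\cdot)&\ge Sm+G(a+r,Sb)\\
&\ge Sm+2rSb+r^2+G(a,c)\\
&\ge U(a,\cdot)+k\big[m-R^2+G_z(a,b)(b-R)\big].
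\end{aligned}$$
By (A.3), $G_z(a,b)(b-R)\ge\chi$, where
$$\chi=\begin{cases}\sqrt2\,b(b-R)&\text{if }b\ge R,\\ 2\sqrt2\,b(b-R)&\text{if }b<R.\end{cases}$$
Hence condition (c) holds with $g=(m-R^2+\chi)\mathbf 1_D$. This function vanishes on $D\setminus D'$, where $b=R$ and $m=R^2$.

We claim that $U(a,\cdot)-g\le K^2(a+R)^2$. Outside $D$ the left-hand side is $K^2a^2$. On $D$ it is $G(a,b)+R^2-\chi$, and there are two cases.

If $b\ge R$, put $v=(b-Ka)_+$. Using $b\le Ka+v$ and $\sqrt2\,vR-v^2/\sqrt2\le R^2/\sqrt2$, we get
$$G(a,b)+R^2-\chi=K^2a^2+R^2+\sqrt2\,bR-\frac{v^2}{\sqrt2}\le K^2a^2+\sqrt2KaR+\Big(1+\frac1{\sqrt2}\Big)R^2 .$$
If $b<R$, then
$$G(a,b)+R^2-\chi\le K^2a^2+R^2+\sqrt2(2bR-b^2)\le K^2a^2+KR^2 .$$
Both bounds are at most $K^2(a+R)^2$, which proves the claim. Since $U(0,\cdot)\ge m$, Lemma A.1 yields $\mathrm E_\nu W^2\le K^2\mathrm E_{\mathrm Q}C^2$. ∎

### A.3. Proof of Theorem 3.1(c)

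We first derive an inequality that will also give part (d).

**Lemma A.2.** *Suppose that $R=0$. Let $\varphi,\Psi\colon\mathbb R_+\to\mathbb R_+$ be convex, nondecreasing and continuously differentiable, with $\varphi(0)=0$. Assume that $A<\infty$ almost surely and that $\mathrm E_{\mathrm Q}\Psi(\varphi(A+h^2))<\infty$. Put $u(a,x)=\mathrm E_x\varphi(a+W)$ and $m(x)=u(0,x)$. Then*
$$\nu(\Psi(m))+\mathrm E_{\mathrm Q}\big[m(x_\tau)\Psi'(m(x_\tau))\big]\le\mathrm E_{\mathrm Q}\Psi(u(A,x_\tau)).$$

*Proof.* Take $U=\Psi(u)$ and $g=m\Psi'(m)$. As $R=0$, the function $g$ vanishes outside $D'$. Conditions (a) and (b) of Lemma A.1 follow from $W\le h^2$, the integrability assumption, and the fact that $\varphi$ and $\Psi$ are nondecreasing and locally Lipschitz.

The function $\varphi$ is superadditive, so $u(a,x)-\varphi(a)\ge m(x)$. Applying (A.1) to $\varphi(a+\cdot)$, we obtain, for $x\in D'$,
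$$\int u(a+r(x),y)\,S(\mathrm dy\mid x)\ge u+k(u-\varphi(a))\ge u+km,$$
where $u=u(a,x)$. By Jensen's inequality and convexity,
$$\int U(a+r(x),y)\,S(\mathrm dy\mid x)\ge\Psi(u)+km\Psi'(u)\ge\Psi(u)+km\Psi'(m).$$
This is condition (c). ∎

*Proof of Theorem 3.1(c).* Apply part (a) to the costs $(0,R^p)$. It shows that the terminal part of $Z$ has $L^p$-norm at most $\|C\|_p$. By Minkowski's inequality, it remains to prove that $\|W\|_p\le B_p\|A\|_p$ when $R=0$ and $\|A\|_p<\infty$.

For $0<j\le p$, let $u_j$ and $m_j$ be the values of $\mathrm E_x(a+W)^j$ and $\mathrm E_xW^j$ at $(a,x)=(A,x_\tau)$. Put $L_j=\|u_j\|_{p/j}$, which is finite. Set $u_0=L_0=1$.

Let $1\le j<p$. Lemma A.2 with $\varphi(z)=z^j$ and $\Psi(z)=z^{p/j}$ gives
$$\|m_j\|_{p/j}\le(j/p)^{j/p}L_j .$$
Write $(a+W)^j=a(a+W)^{j-1}+W(a+W)^{j-1}$. Hölder's inequality under $\mathrm P_x$ gives
$$u_j\le Au_{j-1}+m_j^{1/j}u_j^{1-1/j}.$$
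Taking $L^{p/j}$-norms and using Hölder's inequality under $\mathrm Q$, we find that
$$L_j\le\|A\|_pL_{j-1}+(j/p)^{1/p}L_j,\qquad\text{that is,}\qquad L_j\le\kappa_p(j)\|A\|_pL_{j-1}. \tag{A.5}$$

Let $\vartheta=p-\lfloor p\rfloor$. By Jensen's inequality and (A.5), $L_\vartheta\le L_1^\vartheta\le(\kappa_p(1)\|A\|_p)^\vartheta$. Now apply Lemma A.2 with $\varphi(z)=z^p$ and $\Psi(z)=z$, and then use (A.5) for $j=p-i$, $1\le i\le\lfloor p\rfloor-1$. This gives
$$\mathrm E_\nu W^p\le\mathrm E_{\mathrm Q}[u_p-m_p]\le p\,\mathrm E_{\mathrm Q}[Au_{p-1}]\le p\|A\|_pL_{p-1}\le B_p^p\|A\|_p^p .$$

It remains to estimate $B_p$. The inequality $1/(1-e^{-t})\le1+1/t$ gives $\kappa_p(j)\le(p+\log p)/\log(p/j)$. Therefore
$$\log\frac{B_p}p\le o(1)-\frac1p\sum_{i=1}^{\lfloor p\rfloor-1}\log\log\frac1{1-i/p}.$$
The function $\log\log(1/x)$ is monotone and integrable on $(0,1)$, and the points $1-i/p$ lie in $[1/p,1-1/p]$. Hence the right-hand side converges to $-\int_0^1\log\log(1/x)\,\mathrm dx=\gamma$. ∎

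### A.4. Proof of Theorem 3.1(d)

By scaling, we may take $T=1$. Part (a), applied to the costs $(0,R\mathbf 1_{\{R>1\}})$, shows that the terminal part of $Z$ is at most $1$ almost surely. At the price of a factor $e^{1/e}$, we may thus assume that $R=0$ and $A\le1$.

Apply Lemma A.2 with $\varphi(z)=e^{z/e}-1$ and $\Psi(z)=(z-6)_+^e$. Put $v(x)=\mathrm E_xe^{W/e}=1+m(x)$. Since $1+u(A,x_\tau)\le e^{1/e}v(x_\tau)$, we obtain
$$\int(v-7)_+^e\,\mathrm d\nu\le\mathrm E_{\mathrm Q}\Phi(v(x_\tau)),\qquad \Phi(z)=(e^{1/e}z-7)_+^e-e(z-1)(z-7)_+^{e-1}.$$
As $z\to\infty$, the terms in $z^e$ cancel, and
$$\Phi(z)=e\big[1-7(e^{1-1/e}-e+1)\big]z^{e-1}+O(z^{e-2}).$$
We have $e^{1-1/e}-e+1>0.16>\frac17$. Hence $\Phi_*=\sup_{z\ge1}\Phi(z)$ is a finite absolute constant. Since $v\le8+(v-7)_+^e$, it follows that $\mathrm E_\nu e^{W/e}=\nu(v)\le8+\Phi_*$. This proves (d) with $c_*=e^{1/e}(8+\Phi_*)$. ∎
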